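# Separation and Condensation of Knots in Tikhonov-Regularized Fuzzy Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract —** A Sugeno controller with B-spline membership functions can be tuned by adding to the mean square error a penalty $\beta_1|\alpha|^2+\beta_2|\mathbf t-\mathbf t^*|^2$ on its consequents and knots. This has been recommended because it appears to keep the knots apart. We ask whether it does, for $d$ inputs, $N\to\infty$ knot intervals per input, an equidistant prior, and evenly spread, sufficiently dense and accurate samples of a smooth function. For $N^{-2}\ll\beta_2\ll1$ we find an explicit critical value of $N^{d+1}\beta_1/\beta_2$. Below it the optimal knots are asymptotically equidistant, and above it fuzzy sets collapse.

For $N^{-d-1}\ll\beta_1/\beta_2\ll N$, which includes $\beta_1=\beta_2$, we compute the Γ-limit of the rescaled penalty. It is a multiple of $\int|u|^{4/3}$ for one input, a norm for two inputs, and nonconvex for three or more. When the penalty has bounded strength and dominates noise and approximation error, we also determine the limiting output and the local knot spacing.

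**Key words —** *fuzzy control, Tikhonov regularization, free knots, interpretability, Γ-convergence.*

## 1 Introduction

The rules of a fuzzy controller are meant to be read as statements about terms such as "small" or "big". This is possible only if the fuzzy sets representing these terms have a reasonable width. When the sets are B-splines with free knots, tuning should therefore not drive the knots together.

### 1.1 Regularization and Interpretability

Burger, Haslinger and Bodenhofer [4] (see also [5]) stabilize the tuning of a Sugeno controller by the penalty

$$P(\alpha,\mathbf t)=\beta_1|\alpha|^2+\beta_2|\mathbf t-\mathbf t^*|^2, \tag{1.1}$$

where $\alpha$ contains the consequents, $\mathbf t$ the knots, and $\mathbf t^*$ is a prior. For a fixed number of rules they prove existence, stability and convergence, with a rate for $\beta_1=\beta_2$. From experiments with at most ten free knots they conclude that (1.1) also separates the knots.

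There is, however, a competing effect. A B-spline vanishes when all its knots coincide, and its consequent can then be set to zero. The first term of (1.1) thus rewards the collapse of fuzzy sets, while the second resists it. *Which term wins when there are many rules, and what does (1.1) then penalize in the output of the controller?*

### 1.2 Separation and Condensation

We consider B-splines of order $k\ge2$, with $N$ knot intervals for each of $d$ inputs and an equidistant prior. The data are evenly spread samples of a smooth function $f$, and the misfit is the mean square error. The results are asymptotic as $N\to\infty$ and concern almost global minimizers. The required sample density and noise level are given in (3.1), (4.1) and (4.8). The answer depends on

$$\theta=N^{d+1}\beta_1/\beta_2 .$$

For $N^{-2}\ll\beta_2\ll1$ there is a sharp threshold in $\theta$ (Theorem 3.3). For one input and triangular membership functions, the knots stay asymptotically equidistant if the limit of

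$$\theta\,\max\{\tfrac12\|f\|_\infty^2,\ f(0)^2,\ f(1)^2\}$$

is less than one, and fuzzy sets collapse if the limit is finite and greater than one. For one input we also find the sizes of the resulting knot clusters (Theorem 3.4).

For $\beta_1=\beta_2=\beta$ we have $\theta\to\infty$. The penalty then acts like $\beta N^{d/(d+2)}R(u)$, where $R$ is an explicit functional that is homogeneous of degree $4/(d+2)$ (Theorem 4.6). For $d\ge3$, the minimizers of the limit problem jump as the data vary (Proposition 4.10).

Suppose in addition that $\beta N^{d/(d+2)}$ tends to zero but dominates noise and approximation error, and that $f\ne0$ almost everywhere. Then the output converges to $f$, but the knots condense: about $N^{1/(d+2)}$ knot intervals fill almost the whole range of each input. Outside a set of vanishing measure, only $o(N)$ of the roughly $N^d$ rules ever fire (Corollary 4.9).

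### 1.3 Free Knots and Parameter Penalties

The closest earlier work is [4, 5]. The theorems of [4] concern a fixed number of rules and are not in conflict with ours. Jupp [9] explained why descent methods stall at coalescing knots, and Lindstrom [10] penalized the knots to avoid this. Mohanty and Fahnestock [12] use the penalty $|\alpha|^2$ against overfitting by knot clusters that form around outliers. The clusters studied here are created by that very penalty, and they occur for exact data.

The functional induced by a parameter penalty is known as its representation cost. It was computed for shallow ReLU networks with one input in [15]. Ongie and Parhi [14] give a general theory and obtain nonconvex costs for deep networks. We know of no such computation for (1.1), and of no threshold for knot separation.

Several ingredients below have precedents. The term $\frac1{12}\int H^2$ is Bennett's quantization integral [1]. A transport cost is balanced against a cost per point in optimal location problems [2, 3], and a cube-root length scale appears in Müller's model of microstructure [13]. Writing a power of $|u|$ as an infimum of weighted squares is familiar from kernel learning [11]. The passage from a Γ-limit to minimizers follows the usual pattern [6].

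### 1.4 Organization of the paper

Section 2 states the tuning problem. Section 3 treats bounded $\theta$, and Section 4 treats $\theta\to\infty$. Section 5 discusses consequences and the cases left open.

## 2 Sugeno Controllers with Many Rules

### 2.1 Basic definitions

Fix $d\ge1$ and $k\ge2$. Let $\Omega=(0,1)^d$, $h=1/N$ and $n=N+k-1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\|\cdot\|=\|\cdot\|_2$. Limits refer to $N\to\infty$, and the index $N$ is usually suppressed. Constants $c,C>0$ do not depend on $N$.

For one input, a knot sequence is $0=t_0\le t_1\le\dots\le t_N=1$, continued by $t_j=0$ for $j<0$ and $t_j=1$ for $j>N$. The prior is $t_j^*=jh$, continued in the same way. Put

$$e_j=t_j-t_j^*,\qquad g_j=t_j-t_{j-1},\qquad D_j=t_j-t_{j-k},\qquad \xi_j=\frac{t_{j-k+1}+\dots+t_{j-1}}{k-1}.$$

The membership function $b_j$, $1\le j\le n$, is the right-continuous normalized B-spline with knots $t_{j-k},\dots,t_j$. Its support has length $D_j$, and $b_j\equiv0$ if $D_j=0$. On $(0,1)$ we have [7]

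$$b_j\ge0,\qquad \sum_j b_j=1,\qquad \sum_j\xi_jb_j(x)=x,\qquad \int_0^1b_j=\frac{D_j}{k}. \tag{2.1}$$

The sums $\sum_{l\ge j}b_l$ are nondecreasing, so $b_j$ has total variation at most $2$.

For $d$ inputs there are $d$ knot sequences, distinguished by a superscript $i$. Rules are indexed by $J=(j_1,\dots,j_d)$, and the output of the controller is

$$s=\sum_J\alpha_Jb_J,\qquad b_J(x)=\prod_i b^i_{j_i}(x_i).$$

We set $\xi_J=(\xi^i_{j_i})_i$. If $b_J\not\equiv0$, let $Q_J$ be the open box whose $i$-th side is a longest knot interval in the support of $b^i_{j_i}$. The de Boor–Fix formula [8], applied in each variable, gives the standard local stability estimate

$$|\alpha_J|\le C(k,d)\,\sup_{Q_J}|s|. \tag{2.2}$$

### 2.2 The regularized tuning problem

Let $(x^\nu,y^\nu)\in\Omega\times\mathbf R$, $1\le\nu\le m$, be the data. We assume that the samples are *evenly spread at scale $\gamma$*: there is a partition of $\Omega$ into measurable sets $\Omega_\nu$ of volume $1/m$ with $|x-x^\nu|_\infty\le\gamma$ on $\Omega_\nu$. A regular grid has $\gamma=O(m^{-1/d})$.

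Define $X=x^\nu$ and $y=y^\nu$ on $\Omega_\nu$, and write $\tilde v=v\circ X$. The noise level is $\delta=\|y-\tilde f\|$. For $\beta_1,\beta_2>0$ we minimize

$$T(\alpha,\mathbf t)=\frac1m\sum_\nu\big(y^\nu-s(x^\nu)\big)^2+P(\alpha,\mathbf t)=\|y-\tilde s\|^2+P(\alpha,\mathbf t). \tag{2.3}$$

This is the functional (3.3) of [4] divided by $m$, which leaves the ratio $\beta_1/\beta_2$ unchanged. The function $f$ is fixed, whereas the data and $\beta_1,\beta_2$ depend on $N$.

**Definition 2.1.** A sequence $(\alpha,\mathbf t)$ *minimizes $T$ up to $o(\mu)$* if $T(\alpha,\mathbf t)\le\inf T+o(\mu)$.

Admitting multiple knots does not change the infimum. Indeed, split every multiple knot slightly to the left, or to the right if it lies at $0$. As the splitting tends to zero, the values $b_j(x)$ converge for every $x\in(0,1)$. Our results therefore also apply if the knots are required to be distinct.

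**Example 2.2.** Let $d=1$, $k=2$ and $y\equiv a$, and start from $\mathbf t=\mathbf t^*$, $\alpha_j=a$. Merge three consecutive free knots at the middle one. One triangle disappears, and we set its consequent to zero. The output is still $a$, and $T$ changes by $2\beta_2h^2-\beta_1a^2$. This is negative exactly if $\theta a^2>2$.

## 3 Separation of Knots

We now show that moves like the one in Example 2.2 decide the behavior of global minimizers. Put $\mu=\beta_2h^2$, so that $\beta_1=\theta\mu h^{d-1}$. Throughout this section we assume

$$f\in C^2(\overline\Omega),\qquad \theta\to\theta_0\in[0,\infty),\qquad \beta_2\to0,\qquad N^2\beta_2\to\infty,\qquad \gamma=o(h),\qquad \delta^2=o(\mu). \tag{3.1}$$

Fix $\eta\in(0,1)$. A gap $g_j$ is *short* if $g_j<\eta h$. An index $j\in\{1,\dots,n\}$ is *narrow* if $g_{j-k+1},\dots,g_j$ are all short. A rule $J$ is *wide* if none of its components is narrow. Write $E=|\mathbf t-\mathbf t^*|/h$ and $f_J=f(\xi_J^*)$, where $\xi_J^*$ belongs to the prior.

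**Lemma 3.1.** *(a) With an $o(1)$ that is uniform in $(\alpha,\mathbf t)$,*

$$T/\mu\ \ge\ \theta h^{d-1}\sum_{J\text{ wide}}f_J^2+E^2-o(1)(1+E^2).$$

*(b) If $\max|e_j^i|=O(h)$, there is $\alpha$ such that*

$$T/\mu\ \le\ \theta h^{d-1}\sum_{b_J\not\equiv0}f_J^2+E^2+o(1)(1+E).$$

*Proof.* The Cauchy–Schwarz inequality and $D_j\le kh+|e_j|+|e_{j-k}|$ give, with $\Delta_J=\sum_i(D^i_{j_i})^2$,

$$h^{d-1}\sum_J|f(\xi_J)-f_J|\le Ch^{1/2}E,\qquad h^{d-1}\sum_J\Delta_J\le C(h+h^2E^2). \tag{3.2}$$

(a) Let $J$ be wide, so that all sides of $Q_J$ are at least $\eta h$. Let $\ell$ be the affine Taylor polynomial of $f$ at $\xi_J$. Then $|f-\ell|\le C\Delta_J$ on $Q_J$, and by (2.1) the $J$-th coefficient of $s-\ell$ is $\alpha_J-f(\xi_J)$.

On $Q_J$ the function $s-\ell$ is a polynomial of bounded degree. By Markov's inequality, $|s-\ell|\ge\frac12\sup_{Q_J}|s-\ell|$ on a sub-box with sides at least $c\eta h$. Since $\gamma=o(h)$, the preimage of this sub-box under $X$ has measure at least $c_\eta h^d$. Thus (2.2) yields

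$$|\alpha_J-f(\xi_J)|\le C_\eta h^{-d}\int_{X^{-1}(Q_J)}|\tilde s-\tilde f|+C\Delta_J .$$

Every point lies in at most $k^d$ boxes $Q_J$. Put $r=\|\tilde s-\tilde f\|$ and sum the inequality $\alpha_J^2\ge f_J^2-2\|f\|_\infty|\alpha_J-f_J|$ over wide $J$. With (3.2) we obtain

$$\frac{\beta_1|\alpha|^2}{\mu}\ge\theta h^{d-1}\sum_{J\text{ wide}}f_J^2-C_\eta\frac rh-C\big(h+h^2E^2+h^{1/2}E\big).$$

The misfit is at least $r^2/2-\delta^2$, and

$$\frac{r^2}{2\mu}-C_\eta\frac rh\ge-\frac{C_\eta^2\beta_2}{2}\to0.$$

The knot penalty equals $\mu E^2$. Adding these estimates proves (a).

(b) Take $\alpha_J=f(\xi_J)$ if $b_J\not\equiv0$, and $\alpha_J=0$ otherwise. By (2.1) and Taylor's formula, $\sup|s-f|=O(h^2)$. The misfit is therefore $O(h^4+\delta^2)=o(\mu)$, and (3.2) gives the claim. □

To count narrow indices, divide $\{0,\dots,N\}$ into *clusters*, that is, maximal runs of indices joined by short gaps. Since $\eta<1$, the indices $0$ and $N$ lie in different clusters. All other clusters are called interior.

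**Lemma 3.2.** *An interior cluster of size $p$ contains exactly $(p-k)_+$ narrow indices, and*

$$\sum_{j\text{ in the cluster}}e_j^2\ge(1-\eta)^2h^2\,\frac{p(p^2-1)}{12}.$$

*A cluster $\{0,\dots,p\}$ makes the indices $1,\dots,p$ narrow, and $|e_j|\ge(1-\eta)jh$ for $j\le p$. Symmetrically, $\{N-p,\dots,N\}$ makes $n-p+1,\dots,n$ narrow, and $|e_{N-j}|\ge(1-\eta)jh$ for $j\le p$. There are no other narrow indices.*

*Proof.* The counts follow from the definition. Within a cluster, $|e_j-e_l|\ge(1-\eta)h|j-l|$. At the boundary we use $e_0=e_N=0$. In the interior we use $\sum e_j^2\ge\frac1p\sum_{j<l}(e_j-e_l)^2$ and $\sum_{j<l}(j-l)^2=p^2(p^2-1)/12$. □

Let $F_i(z)$ be the integral of $f^2$ over the slice $x_i=z$, with $F_1=f^2$ if $d=1$. Define

$$\tau_k=\min_{p\in\mathbf N,\ p>k}\frac{p(p^2-1)}{12(p-k)},\qquad A(f)=\max_i\max\Big\{\frac{\|F_i\|_\infty}{\tau_k},\,F_i(0),\,F_i(1)\Big\}.$$

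For $k=2,3,4,5$ one finds $\tau_k=2,\ 5,\ 35/4,\ 14$.

**Theorem 3.3 (Separation threshold).** *Assume (3.1), and let $(\alpha,\mathbf t)$ minimize $T$ up to $o(\mu)$.*

*(a) If $\theta_0A(f)<1$, then $|\mathbf t-\mathbf t^*|=o(h)$. In particular, all knot intervals have length $(1+o(1))h$.*

*(b) If $\theta_0A(f)>1$, then $\min\{D_j^i: 1\le i\le d,\ 1\le j\le n\}=o(h)$.*

*(c) If $\theta_0\|F_i\|_\infty>\tau_k$ for some $i$, there is $c>0$ such that, for every $\eta>0$ and all large $N$, at least $cN$ fuzzy sets have support shorter than $\eta h$.*

*Proof.* Put $Z=\theta h^{d-1}\sum_Jf_J^2$. By convergence of Riemann sums,

$$z_j^i:=\theta h^{d-1}\sum_{J:\,j_i=j}f_J^2=\theta_0F_i(\xi_j^*)+o(1)$$

uniformly in $j$. Lemma 3.1(a) implies

$$T/\mu\ge Z-\sum_i\sum_{j\text{ narrow}}z_j^i+E^2-o(1)(1+E^2). \tag{3.3}$$

(a) Choose $\eta$ and $\kappa<1$ with $\theta_0A(f)<\kappa(1-\eta)^2$. For fixed $j$ we have $\xi_j^*\to0$ and $\xi_{n+1-j}^*\to1$. Hence, for large $N$ and all $i,j$,

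$$z_j^i\le\kappa(1-\eta)^2\min\{\tau_k,\ j^2,\ (n+1-j)^2\}.$$

By Lemma 3.2 and the definition of $\tau_k$, the double sum in (3.3) is at most $\kappa E^2$. Lemma 3.1(b) with $\mathbf t=\mathbf t^*$ gives $\inf T/\mu\le Z+o(1)$. Thus $(1-\kappa-o(1))E^2\le o(1)$, and $E\to0$.

(c) Let $p$ attain the minimum defining $\tau_k$. Choose a nondegenerate compact interval in $(0,1)$ on which $\theta_0F_i>\tau_k$. Divide the prior knots of input $i$ in this interval into groups of $p$ consecutive knots, and merge each complete group at its mean. Each group annihilates $p-k$ B-splines and contributes $(p-k)\tau_k$ to $E^2$.

Lemma 3.1(b) gives $\inf T/\mu\le Z-c_1N$ for some $c_1>0$. The numbers $z_j^i$ are bounded, so (3.3) forces at least $cN$ narrow indices, with $c$ independent of $\eta$. A narrow index has $D_j<k\eta h$, and $\eta$ is arbitrary.

(b) By (c) and symmetry, only the case $\theta_0F_i(0)>1$ remains. Moving $t_1^i$ from $h$ to $0$ annihilates $b_1^i$ and gives $E=1$. Hence $\inf T/\mu\le Z-c_1$ for some $c_1>0$. For every $\eta$, (3.3) then forces a narrow index when $N$ is large. □

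For one input the same estimates identify the clusters. Let

$$\psi(z,p)=z\min\{1,k/p\}+\frac{p^2-1}{12},\qquad p=1,2,\dots$$

**Theorem 3.4 (Cluster sizes).** *Under the assumptions of Theorem 3.3 with $d=1$,*

$$\frac{\inf T}{\beta_2h}\to\int_0^1\min_p\psi(\theta_0f^2,p)\,dx.$$

*Let $\eta=\eta_N\to0$ sufficiently slowly, and let $p_N(x)$ be the size of the cluster containing $\lceil Nx\rceil$. Then $p_N(x)$ minimizes $\psi(\theta_0f(x)^2,\cdot)$ for all $x$ outside a set of measure $o(1)$.*

*Proof.* Let $p(x)$ be a step function with values in $\mathbf N$. On each step, merge groups of $p$ consecutive prior knots at their means. Lemma 3.1(b) gives

$$\limsup\frac{\inf T}{\beta_2h}\le\int\psi(\theta_0f^2,p).$$

Since $f$ is continuous, the right-hand side can be made arbitrarily close to the asserted limit.

By a diagonal argument, Lemma 3.1(a) remains valid if $\eta\to0$ slowly. It yields $E^2=O(N)$, so all clusters have size $O(N^{1/3})$ by Lemma 3.2. Hence $f_j$ varies by $o(1)$ within a cluster, and the set $U$ of points $x$ whose cluster is interior has measure $1-o(1)$. The two lemmas now give

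$$\frac{T}{\beta_2h}\ge\int_U\psi(\theta_0f^2,p_N)\,dx-o(1).$$

This proves the limit. It also shows that $\psi(\theta_0f^2,p_N)-\min_p\psi(\theta_0f^2,p)\to0$ in measure. For each $z$, the nonminimal values of $\psi(z,\cdot)$ are bounded away from its minimum, and the last assertion follows. □

For triangular membership functions and $z=\theta_0f(x)^2$, the knots near $x$ are thus simple for $z<2$, triple for $2<z<7/2$, fourfold for $7/2<z<15/2$, and so on.

**Remark 3.5.** Example 1 of [4] has $k=5$, $N=11$ and $f=\sin4\pi x$, so the critical value of $\theta$ is $14$. The run with $\theta\approx12.7$ has separated knots. The run with $\theta=121$ has knots at $0.348,\ 0.350,\ 0.352$ and at $0.642,\ 0.644$, near extrema of $f$. On the other hand, Example 3 of [4] lies above the threshold and reports six separated knots. These examples are too small to test an asymptotic statement.

## 4 Condensation of Knots

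We turn to $\theta\to\infty$. The relevant length scale and the effective regularization parameter are

$$\varepsilon=\Big(\frac{\beta_1}{N\beta_2}\Big)^{1/(d+2)},\qquad \lambda=\beta_1\varepsilon^{-d}=N\beta_2\varepsilon^2 .$$

Note that $\theta=(N\varepsilon)^{d+2}$. In place of (3.1) we assume

$$\varepsilon\to0,\qquad N\varepsilon\to\infty,\qquad \gamma=o(\varepsilon). \tag{4.1}$$

The rescaled penalty is

$$P/\lambda=\varepsilon^d|\alpha|^2+\varepsilon^{-2}h\sum_i|e^i|^2. \tag{4.2}$$

### 4.1 The limit of the penalty

For $u\in L^1(\Omega)$ and nonnegative $H_1,\dots,H_d\in L^2(0,1)$, define

$$\Phi(u,H)=k^d\int_\Omega\frac{u(x)^2}{H_1(x_1)\cdots H_d(x_d)}\,dx+\frac1{12}\sum_i\|H_i\|^2,\qquad R(u)=\inf_H\Phi(u,H). \tag{4.3}$$

Here $0/0=0$, and $a/0=\infty$ for $a>0$. Put $q=4/(d+2)$ and $c_*=\frac{d+2}{12}(6k^d)^{q/2}$.

**Lemma 4.1.** *(a) Each term of $\Phi$ is sequentially weakly lower semicontinuous on $L^1(\Omega)\times L^2(0,1)^d$. If $R(u)<\infty$, the infimum in (4.3) is attained at a unique $H^u$.*

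*(b) We have $R(\sigma u)=|\sigma|^qR(u)$ for $\sigma\neq0$, and $c_*\|u\|_{4/3}^q\le R(u)\le c_*\|u\|^q$.*

*(c) For $d=1$,*

$$H^u=(6ku^2)^{1/3},\qquad R(u)=\tfrac14(6k)^{2/3}\int_0^1|u|^{4/3}.$$

*For $d=2$, $R$ is a norm on $L^2(\Omega)$. For $d\ge3$, it is not convex.*

*Proof.* (a) Let $K=\prod_iH_i(x_i)$. Weak convergence of the factors implies weak convergence of $K$ in $L^2(\Omega)$, as one sees by testing with product functions. Lower semicontinuity follows from

$$\int\frac{u^2}{K}=\sup_{\phi\in L^\infty}\int(2\phi u-\phi^2K), \tag{4.4}$$

and the direct method gives a minimizer. If $H\ne H'$ were two minimizers, then $(\sqrt{H_iH_i'})_i$ would give a strictly smaller value, by the inequality of arithmetic and geometric means.

(b) Write $H_i=a_i\hat H_i$ with $\|\hat H_i\|=1$, and let $I=\int u^2/\prod_i\hat H_i$. Minimization over the $a_i$ gives $a_i^{d+2}=6k^dI$ and the value $c_*I^{q/2}$. This proves homogeneity. Hölder's inequality gives $I\ge\|u\|_{4/3}^2$, and $\hat H_i=1$ gives $I=\|u\|^2$.

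(c) For $d=1$ we minimize pointwise. For $d=2$, $K$ is concave in $(H_1^2,H_2^2)$. By (4.4), $\Phi$ is then jointly convex in $(u,H_1^2,H_2^2)$, so $R$ is convex. The remaining assertions follow from (b). □

The next inequality converts the displacement of the knots into a bound on their spacing.

**Lemma 4.2.** *For every knot sequence and every integer $l\ge1$,*

$$\frac1l\sum_{j\in\mathbf Z}(t_j-t_{j-l})^3\le12h|e|^2+l^2h^2.$$

*Proof.* Only $1\le j\le N+l-1$ contribute. Put $L=lh$ and $c_j=jh-L/2$. Since $(a-b)^3\le4(a^3-b^3)$ for $a\ge b$,

$$\sum_j(t_j-t_{j-l})^3\le4\sum_{j=1}^{N+l-1}\big[(t_j-c_j)^3-(t_{j-l}-c_j)^3\big].$$

In the sum on the right, each of the $N-1$ free knots contributes

$$(e_j+L/2)^3-(e_j-L/2)^3=3Le_j^2+L^3/4.$$

The fixed knots at $0$ contribute $\sum_{j=1}^lc_j^3=L^3/8$, and so do those at $1$. The right-hand side therefore equals $12L|e|^2+NL^3$. □

We measure the local width of the fuzzy sets by $W_i=\sum_jD_j^ib_j^i$.

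**Proposition 4.3 (Lower bound).** *For every $N$ and every $(\alpha,\mathbf t)$,*

$$k^d\int_\Omega\frac{s^2}{\prod_iW_i}\le|\alpha|^2, \tag{4.5}$$

$$\|W_i\|^2\le\frac1k\sum_j(D_j^i)^3\le12h|e^i|^2+k^2h^2. \tag{4.6}$$

*Consequently,*

$$R(s)\le\Phi(s,W/\varepsilon)\le\frac P\lambda+\frac{dk^2}{12(N\varepsilon)^2}. \tag{4.7}$$

*Proof.* Let $D_J=\prod_iD_{j_i}^i$. Then $\sum_JD_Jb_J=\prod_iW_i$, so the Cauchy–Schwarz inequality gives

$$s^2\le\Big(\sum_{D_J>0}\frac{\alpha_J^2b_J}{D_J}\Big)\prod_iW_i .$$

Since $\int b_J=D_J/k^d$, this proves (4.5). Jensen's inequality gives $W_i^2\le\sum_j(D_j^i)^2b_j^i$. Integration and Lemma 4.2 with $l=k$ prove (4.6). Finally, (4.7) follows from (4.2). □

There may be far fewer samples than rules. Nevertheless, the penalty controls the output between the samples.

**Lemma 4.4.** *If (4.1) holds and $P/\lambda$ is bounded, then $\|s-\tilde s\|_1=O(\sqrt{\gamma/\varepsilon})$.*

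*Proof.* For a function $v$ on $(0,1)$, let $v^+(z)$ be its supremum over the points within distance $\gamma$ of $z$. Then $\int b_j^+\le D_j+2\gamma$. The variation of $b_j$ over the same set, integrated with respect to $z$, is at most $4\gamma$. Changing one coordinate at a time, we obtain

$$\zeta_J:=\|b_J-\tilde b_J\|_1\le4\gamma\sum_i\prod_{l\ne i}(D^l_{j_l}+2\gamma).$$

Also $\zeta_J\le\int(b_J+\tilde b_J)$. Multiply the two bounds and sum over $J$, using

$$\sum_Jb_J\prod_{l\ne i}(D^l_{j_l}+2\gamma)=\prod_{l\ne i}(W_l+2\gamma).$$

This gives

$$\sum_J\zeta_J^2\le8\gamma\sum_i\prod_{l\ne i}\int_0^1(W_l^++2\gamma).$$

For each input, $W^+\le\gamma+\sum_{D_j>\gamma}D_jb_j^+$. Hence, by (4.7),

$$\int W^+\le\gamma+3\sum_jD_j^2=\gamma+3k\|W\|_1=O(\varepsilon).$$

Thus $\sum_J\zeta_J^2=O(\gamma\varepsilon^{d-1})$. Since $|\alpha|^2=O(\varepsilon^{-d})$, the Cauchy–Schwarz inequality finishes the proof. □

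The lower bound is attained asymptotically by piling up the knots.

**Proposition 4.5 (Upper bound).** *Assume (4.1). Let $v\in C^k(\overline\Omega)$, and let the $H_i$ be continuous and positive on $[0,1]$. There are controllers with $\sup|s-v|=O(\varepsilon^k)$ and $P/\lambda\to\Phi(v,H)$.*

*Proof.* For input $i$, divide $[0,1]$ into $\lceil\varepsilon^{-1}\int1/H_i\rceil$ intervals $I$ on which $1/H_i$ has equal integrals. Then $|I|=(1+o(1))\varepsilon H_i(z)$, uniformly for $z\in I$. Let $B_i$ be the set of endpoints, and let $t_j^i$ be a point of $B_i$ nearest to $jh$.

The function $\operatorname{dist}(\cdot,B_i)^2$ has Lipschitz constant $O(\varepsilon)$. Therefore

$$h|e^i|^2=\int_0^1\operatorname{dist}(z,B_i)^2dz+O(h\varepsilon)=\frac1{12}\sum_I|I|^3+o(\varepsilon^2)=\frac{\varepsilon^2}{12}\big(\|H_i\|^2+o(1)\big).$$

Since $h=o(\varepsilon)$, every point of $B_i$ is eventually a knot of multiplicity at least $k$. The nonzero $b_J$ are then the $k^d$ tensor-product Bernstein polynomials of each box of the grid $B_1\times\dots\times B_d$.

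On each box, let $s$ be the Taylor polynomial of $v$ of total degree $k-1$ at the center. Set the consequents of all vanishing $b_J$ to zero. Then $\sup|s-v|=O(\varepsilon^k)$. By (2.2), the $k^d$ coefficients of a box differ by $O(\varepsilon)$ from the value of $v$ at its center. Convergence of Riemann sums gives $\varepsilon^d|\alpha|^2\to k^d\int v^2/\prod_iH_i$, and (4.2) completes the proof. □

**Theorem 4.6 (Γ-limit).** *Assume (4.1).*

*(a) If $P/\lambda$ is bounded, then $s$ is bounded in $L^{4/3}$. If $s\rightharpoonup u$ in $L^1$, then $\liminf P/\lambda\ge R(u)$.*

*(b) For every $u\in L^2(\Omega)$ there are controllers with $s\to u$ and $\tilde s\to u$ in $L^2$, and $P/\lambda\to R(u)$.*

*Proof.* (a) Boundedness follows from (4.7) and Lemma 4.1(b). If the lower limit is finite, pass to a subsequence that attains it and along which $W/\varepsilon\rightharpoonup H$. Then (4.7) and Lemma 4.1(a) give $\liminf P/\lambda\ge\Phi(u,H)\ge R(u)$.

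(b) We have $\limsup_{\sigma\downarrow0}\Phi(u,H^u+\sigma)\le R(u)$. Approximate $H_i^u+\sigma$, in $L^2$ and almost everywhere, by continuous functions bounded below by $\sigma$. Dominated convergence shows that $R(u)$ is already the infimum over continuous positive $H$.

For such $H$, the functional $\Phi(\cdot,H)$ is continuous on $L^2$, so we may also approximate $u$ by smooth $v$. In Proposition 4.5, both $s$ and $\tilde s$ converge uniformly to $v$. A diagonal sequence therefore has the required convergence and $\limsup P/\lambda\le R(u)$. Part (a) gives the reverse inequality. □

### 4.2 Convergence of outputs and knots

We apply this to the tuning problem when the penalty dominates noise and approximation error:

$$f\in C^k(\overline\Omega),\qquad \lambda\to\lambda_0\in[0,\infty],\qquad \varepsilon^{2k}+\delta^2=o(\min\{1,\lambda\}). \tag{4.8}$$

For $0<\lambda_0<\infty$, the limit problem is

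$$\|u-f\|^2+\lambda_0R(u)=\min_{u\in L^2(\Omega)}. \tag{4.9}$$

It has a solution for every $f\in L^2$, by Lemma 4.1(a) and the direct method.

**Theorem 4.7 (Convergence).** *Assume (4.1) and (4.8), and let $(\alpha,\mathbf t)$ minimize $T$ up to $o(\min\{1,\lambda\})$. If $\lambda_0=\infty$, then $s\to0$ in $L^{4/3}$. Otherwise every subsequence has a further subsequence along which*

$$s\to u\ \text{ in }L^1,\qquad \tilde s\to u\ \text{ in }L^2,\qquad P/\lambda\to R(u).$$

*Here $u=f$ if $\lambda_0=0$, and $u$ solves (4.9) if $\lambda_0>0$. For $f\not\equiv0$, we have $s\to f$ in $L^1$ if and only if $\lambda_0=0$.*

*Proof.* Note that $y\to f$ in $L^2$. Comparison with $(0,\mathbf t^*)$ shows that $T$ is bounded. If $\lambda_0=\infty$, then $P/\lambda\to0$, and the claim follows from (4.7) and Lemma 4.1(b).

Let $\lambda_0=0$. The controllers of Proposition 4.5 with $v=f$ have misfit $o(\lambda)$. Taking the infimum over $H$, we find $\limsup T/\lambda\le R(f)$ along the minimizing sequence. Hence $\tilde s\to f$ in $L^2$, and $s\to f$ in $L^1$ by Lemma 4.4. Theorem 4.6(a) gives $P/\lambda\to R(f)$.

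Let $0<\lambda_0<\infty$. Along a subsequence, $\tilde s\rightharpoonup u$ in $L^2$, and then $s\rightharpoonup u$ in $L^1$ by Lemma 4.4. Thus

$$\liminf\|y-\tilde s\|^2\ge\|f-u\|^2,\qquad \liminf P\ge\lambda_0R(u).$$

By Theorem 4.6(b), $\limsup T$ is at most the minimum in (4.9). Hence $u$ solves (4.9), and both terms converge to their lower bounds. Convergence of the norms gives $\tilde s\to u$ in $L^2$, and Lemma 4.4 gives $s\to u$ in $L^1$.

Finally, a nonzero $f$ does not solve (4.9): the derivative of the objective along $\sigma\mapsto\sigma f$ at $\sigma=1$ is $\lambda_0qR(f)>0$. □

The auxiliary functions $H^u$ have a geometric meaning. Let $G_i(z)$ be the length of the knot interval of input $i$ that contains $z$.

**Theorem 4.8 (Knot spacing).** *Assume (4.1). If $s\rightharpoonup u$ in $L^1$ and $P/\lambda\to R(u)<\infty$, as for the subsequences in Theorem 4.7, then*

$$G_i/\varepsilon\to H_i^u\quad\text{and}\quad W_i/\varepsilon\to H_i^u\qquad\text{in }L^2(0,1).$$

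*Proof.* By (4.7) it suffices to consider subsequences along which $W/\varepsilon\rightharpoonup H$. By (4.5), (4.6) and Lemma 4.1(a), the lower limit of each of the $d+1$ terms in (4.2) is at least the corresponding term of $\Phi(u,H)$. Their sum tends to $R(u)\le\Phi(u,H)$.

Hence $H=H^u$, and all three expressions in (4.6), divided by $\varepsilon^2$, tend to $\|H_i^u\|^2$. In particular, $W_i/\varepsilon$ converges strongly.

Now omit the index $i$. Apply Lemma 4.2 with $l=2k$, and expand the cube of $t_j-t_{j-2k}=D_j+D_{j-k}$. With $S=\sum_jD_jD_{j+k}(D_j+D_{j+k})$, we obtain

$$\frac{3}{2k}S\le12h|e|^2+4k^2h^2-\frac1k\sum_jD_j^3=o(\varepsilon^2).$$

On $(t_{a-1},t_a)$, the function $W$ is a convex combination of $D_a,\dots,D_{a+k-1}$. Each of these lies between $g_a$ and $g_a+D_{a+k}+D_{a-1}$. Moreover, $g_a\le D_a$ and $g_a\le D_{a+k-1}$. Therefore

$$\|W-G\|^2\le2\sum_ag_a\big(D_{a+k}^2+D_{a-1}^2\big)\le2S=o(\varepsilon^2).\qquad\square$$

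For one input, the knot interval containing $x$ thus has length

$$G(x)\approx\Big(\frac{6k\,\beta_1\,u(x)^2}{N\beta_2}\Big)^{1/3}$$

in the $L^2$ sense of the theorem. The prior spacing is $1/N$.

**Corollary 4.9 (Condensation).** *Under the assumptions of Theorem 4.7, let $\lambda_0=0$ and $f\ne0$ almost everywhere. For each input, the total length of the $M=M_N$ longest knot intervals tends to $1$ if $M\varepsilon\to\infty$, and to $0$ if $M\varepsilon\to0$. All but $o(N)$ fuzzy sets have support of length $o(h)$. If $\beta_1=\beta_2$, only $o(N)$ rules fire outside a subset of $\Omega$ of measure $o(1)$.*

*Proof.* Since $\Phi(f,H^f)<\infty$, we have $H_i^f>0$ almost everywhere. Every interval other than the $M$ longest has length at most $1/M$. If $M\varepsilon\to\infty$, Theorem 4.8 shows that $\{G_i\le1/M\}$ has measure $o(1)$.

Conversely, $\sum_ag_a^3=\|G_i\|^2=O(\varepsilon^2)$. By Hölder's inequality, any $M$ intervals have total length $O((M\varepsilon)^{2/3})$.

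Choose $M=o(N)$ with $M\varepsilon\to\infty$. At most $kM$ supports contain one of the $M$ longest intervals. The lengths of the other supports have sum $o(1)$, so all but $o(N)$ of them are $o(h)$.

If $\beta_1=\beta_2$, then $\varepsilon^{-d}=N^{d/(d+2)}$, and we can also require $M^d=o(N)$. At most $(kM)^d$ rules fire on the products of the long intervals. □

### 4.3 Stability of the limit problem

**Proposition 4.10 (Stability).** *Let $0<\lambda_0<\infty$.*

*(a) For $d\le2$, the solution of (4.9) is unique and depends on $f\in L^2$ with Lipschitz constant one.*

*(b) For $d\ge3$, let $0\ne f\in L^4$ and consider (4.9) with data $\sigma f$, $\sigma>0$. There is $\sigma_*\in(0,\infty)$ such that zero is the only solution for $\sigma<\sigma_*$, while for $\sigma>\sigma_*$ every solution satisfies*

$$\|u\|_{4/3}^{1-q}\ge\frac{\lambda_0c_*}{2\sigma\|f\|_4}. \tag{4.10}$$

*In particular, no selection of solutions is continuous at $\sigma_*$.*

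*Proof.* For $d\le2$, the functional $R$ is convex and continuous on $L^2$ by Lemma 4.1. The solution map is then a proximal map, which is nonexpansive.

For $d\ge3$ we have $q<1$. A function $u\ne0$ is at least as good as zero exactly if

$$\|u\|^2+\lambda_0R(u)\le2\sigma\langle u,f\rangle. \tag{4.11}$$

Let $\sigma_*$ be the infimum of all $\sigma>0$ for which such a $u$ exists. It is finite, as the choice $u=f$ shows. By Lemma 4.1(b) and Hölder's inequality, (4.11) implies both (4.10) and $\|u\|_{4/3}\le\|u\|\le2\sigma\|f\|$. These are incompatible for small $\sigma$, so $\sigma_*>0$.

For $\sigma>\sigma_*$, some $u$ satisfies (4.11) strictly. Every solution is then nonzero and satisfies (4.11), hence (4.10). □

## 5 Extensions and Open Problems

Theorem 3.3 suggests a rule for choosing the parameters. Since $A(f)\le\|f\|_\infty^2$, the condition

$$\beta_2\ge C\,N^{d+1}\|f\|_\infty^2\,\beta_1\qquad\text{with a fixed }C>1$$

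keeps the optimal knots asymptotically equidistant under (3.1). Within that regime, the power of $N$ cannot be lowered.

Theorem 4.7 also bears on the generalization error, which is raised as an open problem in [4]. For $\beta_1=\beta_2$ and a regular sample grid, it gives $L^1$ convergence to $f$ under (4.8) with $\lambda_0=0$ as soon as $m\gg N^{d/(d+2)}$. This is far fewer samples than the roughly $N^d$ parameters of the controller.

We have not treated the critical case $\theta_0A(f)=1$, ratios $\beta_1/\beta_2$ of order $N$ or larger, trapezoidal membership functions, or random noise of fixed variance. It also remains open how much condensation occurs at the local minimizers found by a Gauss–Newton method started from the prior.
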